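\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\TPS}{\operatorname{TPS}}
\newcommand{\MMS}{\operatorname{MMS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gap}{\operatorname{gap}}

\title{A Truthful-in-Expectation Mechanism with Nearly Half the\\
Maximin Share for All but Constantly Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ indivisible goods and $n$ equally entitled strategic agents
with additive valuations. Ma, Tao, and Wang gave a mechanism that is
truthful-in-expectation (TIE), is ex-ante envy-free, runs in polynomial
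time, and always gives every agent $1/6$ of her truncated proportional share
(TPS), an upper bound on her maximin share. We keep all of these properties
and add one. For every fixed $\varepsilon>0$, in every realized allocation,
all but $O(\varepsilon^{-4}\log(1/\varepsilon))$ agents receive
$1/2-\varepsilon$ of their TPS. The number of exceptions depends on neither
$n$ nor $m$, and for them the factor remains $1/6$. The constant $1/2$ is the
best possible for the TPS, even without incentives. Our assignment
probabilities depend on cardinal values, and they have to: if they depend
only on rankings and everyone is guaranteed $1/6$, the constant cannot
exceed $5/11$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

When goods cannot be split, an agent cannot be promised a $1/n$ fraction of
their total value. The usual substitute is the \emph{maximin share} (MMS) of
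Budish~\cite{Bud11}, the value she secures by forming $n$ bundles and taking
the worst. The \emph{truncated proportional share} (TPS) of Babaioff, Ezra,
and Feige~\cite{BEF22} is a more demanding benchmark. With publicly known
additive valuations, the best fraction of the TPS that can be promised to
everyone is $n/(2n-1)$, which tends to $1/2$.

Private valuations make the problem harder. Deterministic truthful mechanisms
that allocate all goods have no constant MMS guarantee, already for two
agents~\cite{ABCM17}. Attention has therefore turned to randomized mechanisms
that are \emph{truthful-in-expectation} (TIE) and fair in every outcome. Bu
and Tao~\cite{BT25} obtained $1/n$ of the MMS. Babaioff, Feige, and Manaker
Morag~\cite{BFM26} obtained $\Theta(1/\log n)$ of the TPS, and Ma, Tao, and
Wang~\cite{MTW26} reached the constant $1/6$.

A factor of three thus separates the truthful guarantee from what is possible
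without incentives. The analysis in~\cite{MTW26} allows every agent to suffer
this loss in the same outcome, which raises the following question.
\begin{quote}
\emph{How many agents have to pay for truthfulness?}
\end{quote}
We show that, up to an arbitrarily small loss in the factor, a constant
number suffices.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
TIE mechanism & Every agent & All but $O_\varepsilon(1)$ agents & Ex-ante\\
\midrule
Bu and Tao~\cite{BT25} & $1/n$-MMS & same & envy-free\\
Babaioff et al.~\cite{BFM26} & $\Theta(1/\log n)$-TPS & same & proportional\\
Ma, Tao, and Wang~\cite{MTW26} & $1/6$-TPS & same & envy-free\\
\addlinespace
This paper & $1/6$-TPS & $(1/2-\varepsilon)$-TPS & envy-free\\
\bottomrule
\end{tabular}
\caption{Proved guarantees for $n$ additive agents. The two middle columns
refer to every realized allocation.}\label{tab:comparison}
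\end{table}

\subsection{Our contribution}

\begin{theorem}[Main theorem]\label{thm:main}
Fix a rational $\varepsilon\in(0,1/6]$. There is an integer
$C=O(\varepsilon^{-4}\log(1/\varepsilon))$ such that, for any $m$ goods and
$n$ agents with nonnegative additive valuations, some TIE and ex-ante
envy-free mechanism has the following properties.
\begin{enumerate}[label=(\alph*)]
\item In every realized allocation, every agent $i$ receives at least
$\TPS_i/6$.
\item In every realized allocation, all but at most $C$ agents $i$ receive at
least $(1/2-\varepsilon)\TPS_i$. Each agent is an exception with probability
at most $C/n$.
\item There are no exceptions if at least $n/100$ agents $i$ each have at
most $n-C$ goods worth $(1/2-\varepsilon)\TPS_i$ or more.
\end{enumerate}
For rational valuations, the mechanism outputs in polynomial time an explicit
lottery over at most $m(n-1)+1$ complete allocations.
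\end{theorem}

Without (b) and (c), this is the main theorem of~\cite{MTW26}; see
Table~\ref{tab:comparison}. We do not improve the factor $1/6$ for the at most
$C$ exceptional agents, and (b) has content only when $n>C$. All guarantees
carry over to the MMS.

Two bounds complement the theorem. Any constant above $1/2$ of the TPS forces
$\Omega(n)$ exceptions, even with known valuations
(Proposition~\ref{prop:half}). Moreover, the assignment probabilities
in~\cite{BFM26,MTW26} for general $n$ depend only on the agents' rankings.
Under this restriction and (a), any constant above $5/11$ already forces
$\Omega(n)$ exceptions (Proposition~\ref{prop:ordinal}). So no implementation
of those fractional rules can yield Theorem~\ref{thm:main}.

\subsection{Technical overview}

Like~\cite{BFM26,MTW26}, we fix a truthful fractional rule and look for a good
lottery with the same marginals. A random matching gives most agents one of
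their top $n$ goods. An agent whose good is missing or too small is
compensated with a fraction of the free goods. At the factor $1/2$ these
fractions use up nearly the whole supply on average, so no step may lose a
constant factor.

\paragraph{Part 1: a rule with two options.}
The top-set rule of~\cite{MTW26} lets each agent mark a fixed number of goods.
We offer a choice: mark $n$ goods, or mark only $n-K$ goods and receive a small
bonus on all others. Agents with many small goods prefer the second option. If
they are numerous, they leave so many valuable goods free that nobody needs a
large fraction. If they are few, their total demand is small.

\paragraph{Part 2: making free goods nearly independent of needs.}
An agent's marginals entitle her to about a $1/n$ share of the probability
that a good is free. A popular good is rarely free, and the compensation
in~\cite{MTW26} avoids such goods. We can use them, provided that a good is
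not much more likely to be free when the agent needs compensation. We obtain
this from the stationary law of a Markov chain on matchings. The chain drifts
straight towards the prescribed marginals, and each move frees at most one
good.

\paragraph{Part 3: removing overloaded outcomes.}
Each move affects few agents, so under the stationary law the total demand is
usually close to its mean. We need this always. From an overloaded matching we
run the chain until the overload disappears, and we weight the result
exponentially in the elapsed time. Because the drift is linear, the marginals
are preserved exactly. The near-independence of Part~2 survives as well.

\subsection{Related work}

\paragraph{Truthful mechanisms.}
The closest work is~\cite{MTW26}. We take from it the top-set approach, the
dummy agents with nested caps on their number, and the completion step. The
idea of giving an agent one top good plus a fraction of the remainder, scaled
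by her number of insufficient top goods, is from~\cite{BFM26}. That paper also
achieves $1/4$ of the MMS when these numbers are public, and $2/3$ for two
agents. Our rule is a competitive scoring rule in the sense of Freeman,
Witkowski, Vaughan, and Pennock~\cite{FWVP24}. Babaioff and Frosh~\cite{BF26}
show that no TIE mechanism guarantees everyone more than $9/10$ of the MMS.

\paragraph{Fairness without incentives.}
Ex-ante proportionality is compatible with $1/2$ of the TPS
ex-post~\cite{BEF22}. Guarantees that exempt a few agents are studied by Ezra
and Garbuz~\cite{EG26} for goods and by Lin, Wu, and Zhou~\cite{LWZ26} for
chores. Our final rounding is the prefix rounding of~\cite{BCKM13,BEF22}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects definitions and rounding tools.
Section~\ref{sec:rule} covers Part~1, and Section~\ref{sec:impl} covers Parts~2
and~3. Section~\ref{sec:proof} proves the main theorem, and
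Section~\ref{sec:necessity} shows that cardinal marginals are needed. The
running time is treated in Appendix~\ref{app:poly}.

\section{Preliminaries}\label{sec:prelim}

Let $N$ be the set of $n$ agents and $M$ the set of $m$ goods. Agent $i$ has a
nonnegative additive valuation $v_i$. Her \emph{ranking} sorts the goods by
decreasing value, with ties broken by index. We write $v_i^j$ for the value of
her $j$th good and put $v_i^j=0$ for $j>m$. For a vector
$b\in\mathbb{R}^M$, let $v_i(b)=\sum_g b_gv_i(g)$.

A \emph{fractional suballocation} is a matrix $x\in[0,1]^{N\times M}$ whose
column sums are at most one. It is \emph{complete} if they all equal one. A
lottery over integral suballocations \emph{implements} $x$ if agent $i$
receives good $g$ with probability $x_{ig}$. A mechanism maps reported
valuations to a lottery over complete integral allocations. It is \emph{TIE}
if, whatever the others report, no misreport raises an agent's expected value.

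\subsection{Fairness}

A lottery implementing $x$ is \emph{ex-ante envy-free} if
$v_i(x_i)\ge v_i(x_j)$ for all $i,j$. The two shares are
\[
 \MMS_i=\max_{(X_1,\dots,X_n)}\min_j v_i(X_j),\qquad
 \TPS_i=\max\Bigl\{t\ge0:\sum_{g\in M}\min\{v_i(g),t\}=nt\Bigr\},
\]
where the first maximum ranges over partitions of $M$. They satisfy
$\MMS_i\le\TPS_i$~\cite{BEF22}.

If $n=1$, or if $m<n$ (so that every TPS is zero), giving everything to a
uniformly random agent proves Theorem~\ref{thm:main}. We therefore assume
$m\ge n\ge2$. Call an agent \emph{trivial} if her TPS is zero. Our construction
is invariant under scaling a valuation, so we normalize $\TPS_i=1$ for every
other agent. Her first $n-t$ goods contribute at most $n-t$ to the sum that
defines the TPS, and hence
\begin{equation}\label{eq:tail}
 \sum_{j>n-t}v_i^j\ge t\qquad(t=0,1,\dots,n).
\end{equation}

\subsection{Polytopes with integral vertices}

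A set family is \emph{laminar} if any two members are nested or disjoint. We
use the following classical fact; see~\cite{BCKM13}.

\begin{lemma}\label{lem:tu}
Let a polytope in $[0,1]^E$ be defined by integer lower and upper bounds on
the coordinate sums over the members of two laminar families on $E$. Then its
vertices are integral.
\end{lemma}

\subsection{Rounding and completion}

\begin{lemma}[Prefix rounding~\cite{BCKM13,BEF22}]\label{lem:round}
Every fractional suballocation $b$ is implemented by a lottery with the
following property. In each outcome $X$, each agent $i$ receives at least
$\lfloor\sum_{g\in P}b_{ig}\rfloor$ goods from every prefix $P$ of her ranking.
Consequently, for every $\kappa\ge0$,
\begin{equation}\label{eq:round}
 v_i(X_i)\ge\sum_{g\in M}b_{ig}\min\{v_i(g),\kappa\}-\kappa .
\end{equation}
\end{lemma}
\begin{proof}
The columns form one laminar family and the agents' prefixes form another, so
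Lemma~\ref{lem:tu} applies. For \eqref{eq:round}, integrate the bound for the
prefix $\{g:v_i(g)>t\}$ over $t\in[0,\kappa]$.
\end{proof}

\begin{lemma}[Completion~\cite{MTW26}]\label{lem:complete}
Suppose a lottery implements $\bar b$, and $x\ge\bar b$ is complete. Then the
unassigned goods can be handed out so that the result implements $x$.
\end{lemma}
\begin{proof}
Good $g$ is unassigned with probability $\sum_i(x_{ig}-\bar b_{ig})$. In that
event, give it to $i$ with probability proportional to $x_{ig}-\bar b_{ig}$.
\end{proof}

\section{The fractional rule, lists, and compensation}\label{sec:rule}

Put $\beta=1/2-\varepsilon$ and $\delta=1/\lceil40/\varepsilon\rceil$, so that
$\beta\ge1/3$ and $\delta\le\varepsilon/40\le1/240$. Let $K\ge2000$ be the least
integer for which
\begin{equation}\label{eq:K}
 (2\ell+2)\,\frac{1000}{K}\le\frac{\delta^3}{200},\qquad\text{where }
 A=\frac K\delta\ \text{ and }\ \ell=1+\lceil\log_{1.01}A\rceil .
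\end{equation}
Then $K=O(\varepsilon^{-3}\log(1/\varepsilon))$. The constant in
Theorem~\ref{thm:main} is $C=3A$.

\subsection{The two-option rule}

The \emph{menu} consists of the following vectors in $[0,1]^M$:
\begin{itemize}
\item \emph{narrow} vectors, equal to $1$ on some $n$ goods and $0$ elsewhere;
\item if $n>A$, \emph{broad} vectors, equal to $1$ on some $n-K$ goods and
$\delta$ elsewhere.
\end{itemize}
Let $\sigma_i$ be a menu vector maximizing $v_i(\sigma_i)$. We place its ones
on a prefix of $i$'s ranking and break ties in favor of the narrow vector.
Agent $i$ is called narrow or broad accordingly. When $n>A$, she is broad
exactly if
\begin{equation}\label{eq:broad}
 \delta V_i>(1-\delta)U_i,\qquad\text{where }
 U_i=\sum_{j=n-K+1}^{n}v_i^j\ \text{ and }\ V_i=\sum_{j>n}v_i^j .
\end{equation}
The \emph{two-option rule} is
\begin{equation}\label{eq:x}
 x_{ig}=\frac1n\Bigl(1+\sigma_{ig}-\frac1n\sum_{j\in N}\sigma_{jg}\Bigr).
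\end{equation}
Its entries are nonnegative and its columns sum to one.

\begin{proposition}\label{prop:truthful}
Every mechanism that implements \eqref{eq:x} is TIE and ex-ante envy-free.
\end{proposition}
\begin{proof}
Agent $i$'s report enters $v_i(x_i)$ only through the term
$\frac{n-1}{n^2}v_i(\sigma_i)$, which the true report maximizes. Since
$\sigma_j$ belongs to the same menu,
$v_i(x_i)-v_i(x_j)=(v_i(\sigma_i)-v_i(\sigma_j))/n\ge0$.
\end{proof}

\subsection{Lists and deficiencies}

For each broad agent we create $K$ private worthless items, her \emph{blanks}.
Let $M^+$ consist of the goods and all blanks. The \emph{list} $T_i$ of a
narrow agent consists of her top $n$ goods. The list of a broad agent consists
of her top $n-K$ goods and her blanks. Thus $|T_i|=n$ for all $i$. For
$g\in M^+$, let $u_g=|\{j:g\notin T_j\}|/n$. For a good $g\notin T_j$ we have
$1-\sigma_{jg}\ge1-\delta$, so
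\begin{equation}\label{eq:budget}
 x_{ig}\ge\frac{\ind[g\in T_i]+(1-\delta)u_g}{n}\qquad(i\in N,\ g\in M).
\end{equation}

A nontrivial agent has two \emph{deficiencies},
\[
 a_i=|\{j\le n:v_i^j<\beta\}|,\qquad d_i=|\{j\le n:v_i^j<1/6\}|\le a_i .
\]
For trivial agents both are zero. Taking $t=a_i$ in \eqref{eq:tail} gives
\begin{equation}\label{eq:V}
 V_i\ge(1-\beta)a_i .
\end{equation}

\begin{lemma}\label{lem:narrow}
Every narrow agent has $a_i\le A$.
\end{lemma}
\begin{proof}
Suppose $a_i>A$. Then $n>A$ and $a_i\ge K$, so $U_i<K/2$. By \eqref{eq:V},
$\delta V_i>\delta A/2=K/2$. Hence $i$ is broad.
\end{proof}

\subsection{Compensation}

A \emph{pool} is a vector $\zeta\in[0,1]^M$, and
$\gap(\zeta)=\sum_{g\in M}(1-\zeta_g)$ is the amount missing from it. A
fractional bundle \emph{secures} a value for agent $i$ if
Lemma~\ref{lem:round} gives her at least that value whenever the bundle is her
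row. The next lemma lists the fractions of a pool that we will need.

\begin{lemma}\label{lem:comp}
Let $i$ be nontrivial and let $\zeta$ be a pool.
\begin{enumerate}[label=(\roman*)]
\item Let $i$ be broad, $\gap(\zeta)\le n+2$, and
$\lambda=(1-2\varepsilon)/\max\{a_i,K\}$. Then any good of $T_i\cap M$ together
with $\lambda\zeta$ secures $\beta$. So does $(\lambda+3\delta/K)\zeta$ alone.
\item If $a_i\ge1$ and $\gap(\zeta)\le n$, then any good of $T_i\cap M$ together
with $\frac{1-2\varepsilon}{a_i}\zeta$ secures $\beta$.
\item If $\gap(\zeta)\le n-K/250$, then $\frac{500}{K}\zeta$ secures $\beta$.
\item If $d_i\ge1$ and $\gap(\zeta)\le n+2$, then $\zeta/k_i$ secures $1/6$,
where $k_i=\lfloor(5d_i-1)/2\rfloor$.
\end{enumerate}
\end{lemma}
\begin{proof}
For every $\kappa\ge0$,
\begin{equation}\label{eq:pool}
 \sum_g\zeta_g\min\{v_i(g),\kappa\}
 \ge\sum_g\min\{v_i(g),\kappa\}-\kappa\gap(\zeta).
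\end{equation}
For (i) and (ii) take $\kappa=\min\{v_i^n,\beta\}$ and
$W=\sum_{j>n}\min\{v_i^j,\kappa\}$. The right side of \eqref{eq:pool} then equals
$W-\kappa(\gap(\zeta)-n)$. A good of $T_i\cap M$ contributes $\kappa$ to
\eqref{eq:round}, which cancels the rounding loss.

(i) By \eqref{eq:broad}, $v_i^n>0$ and $V_i\ge(1-\delta)Kv_i^n/\delta$. Since
$\min\{v_i^j,\kappa\}\ge v_i^j\kappa/v_i^n$ for $j>n$, we obtain
\begin{equation}\label{eq:W}
 W\ge(1-\delta)K\kappa/\delta .
\end{equation}
In particular, $W-2\kappa\ge(1-\delta)W$.

We claim that $W\ge(1-\beta)\max\{a_i,K\}$. If $v_i^n\ge\beta$, then $a_i=0$ and
\eqref{eq:W} gives $W\ge K$. Otherwise $W=V_i$. Now \eqref{eq:tail} gives
$U_i+V_i\ge K$, so $V_i\ge(1-\delta)K$ by \eqref{eq:broad}. Together with
\eqref{eq:V}, this proves the claim. It follows that
\[
 \lambda(W-2\kappa)\ge(1-2\varepsilon)(1-\delta)(1-\beta)
 =\beta(1+2\varepsilon)(1-\delta)\ge\beta .
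\]
By \eqref{eq:W}, we also have
$\frac{3\delta}{K}(W-2\kappa)\ge3(1-\delta)^2\kappa\ge\kappa$. Both statements now
follow from \eqref{eq:round}.

(ii) Here $W=V_i\ge(1-\beta)a_i$, and $(1-2\varepsilon)(1-\beta)\ge\beta$.

(iii) Take $\kappa=\beta$. We have
$\sum_g\min\{v_i(g),\beta\}\ge\beta\sum_g\min\{v_i(g),1\}=\beta n$. So the right
side of \eqref{eq:pool} is at least $\beta K/250$, and \eqref{eq:round} gives
$2\beta-\beta$.

(iv) Write $k=k_i$ and $d=d_i$. The bundle has mass at least $t$ on the first
$n+2+tk$ goods of the ranking, whenever that many goods exist. The agent
therefore receives at least
\[
 \sum_{t\ge1}v_i^{n+2+tk}\ \ge\ \frac1k\sum_{j\ge n+2+k}v_i^j
 \ \ge\ \frac1k\Bigl(d-\frac{d+k+1}{6}\Bigr)\ \ge\ \frac16 .
\]
The middle step uses \eqref{eq:tail} with $t=d$, and the fact that the $d+k+1$
values $v_i^{n-d+1},\dots,v_i^{n+k+1}$ are below $1/6$. The last step is
$2k\le5d-1$.
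\end{proof}

\section{Implementation via a stopped Markov chain}\label{sec:impl}

\subsection{Reservations}

Fix subsets $B_i\subseteq T_i$ and a chain $\mathcal{C}$ of at most $\ell$ nested
sets of agents; both are chosen in Section~\ref{sec:mechanism}. We use four
kinds of variables in $[0,1]$:
\begin{itemize}
\item $y_{ig}$ for $g\in T_i\setminus B_i$, meaning that $g$ is reserved for $i$;
\item $z_i$, meaning that $i$ is a \emph{dummy agent}, with nothing reserved;
\item $w_g$ and $f_g$ for $g\in M^+$, meaning that $g$ is \emph{withheld} or
\emph{free}, respectively.
\end{itemize}
We call $z_i$ and the $y_{ig}$ the \emph{coordinates of agent $i$}. The
constraints are
\begin{align*}
 \text{(A)}\quad&\textstyle\sum_gy_{ig}+z_i=1&&(i\in N),\\
 \text{(B)}\quad&\textstyle\sum_iy_{ig}+w_g+f_g=1&&(g\in M^+),\\
 \text{(C)}\quad&\textstyle\sum_gf_g=|M^+|-n,\\
 \text{(D)}\quad&\textstyle\sum_{i\in Q}z_i\le
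   \bigl\lceil\sum_{i\in Q}|B_i|/n\bigr\rceil&&(Q\in\mathcal{C}).
\end{align*}
The supports of (A) and (C) form one laminar family, and those of (B) and (D)
form another. A \emph{configuration} is an integral solution $\pi$, with
coordinates $\pi_e$. The \emph{target} is the feasible point $h$ given by
\[
 y_{ig}=\frac1n,\qquad z_i=\frac{|B_i|}{n},\qquad
 w_g=\frac{|\{i:g\in B_i\}|}{n},\qquad f_g=u_g .
\]
A \emph{statistic} is a linear form $S$ in the variables $y_{ig}$, with
coefficients in $[0,1000/K]$ and with $S(h)\le1$. The next proposition is the
main step of the paper.

\begin{proposition}\label{prop:lottery}
Let $S_1,S_2$ be statistics. There is a finite lottery over pairs $(\pi,\zeta)$,
where $\pi$ is a configuration and $\zeta\in[0,1]^{N\times M^+}$, such that:
\begin{enumerate}[label=(P\arabic*)]
\item $\E[\pi]=h$;
\item $|S_k(\pi)-S_k(h)|\le\delta$ for $k=1,2$ in every outcome;
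\item $\zeta_{ig}\le f_g$ and $\sum_g(f_g-\zeta_{ig})\le2$ for all $i$ in every
outcome;
\item $\E[\pi_e\zeta_{ig}]\le(1+\delta)h_eu_g$ for every agent $i$, every
coordinate $e$ of $i$, and every $g$.
\end{enumerate}
\end{proposition}

In words, each agent may use all free goods except for two units. The goods
she may use have almost no positive correlation with her own reservation. The
proof occupies the next three subsections.

\subsection{Short moves with linear drift}

\begin{lemma}\label{lem:moves}
For every configuration $\pi$ there are rates $q(\pi,\pi')\ge0$, indexed by the
configurations $\pi'\ne\pi$, such that
\begin{equation}\label{eq:drift}
 \sum_{\pi'}q(\pi,\pi')(\pi'-\pi)=h-\pi .
\end{equation}
Every move of positive rate changes the coordinates of at most $2\ell+2$
agents, frees at most one item, and occupies at most one free item.
\end{lemma}
\begin{proof}
\emph{Pairs.} Let $R$ be the set of the $n$ items that are not free. By
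(A)--(C), there are as many withheld items as dummy agents. Match them
arbitrarily, so that each agent $i$ \emph{holds} her own item $r_i\in R$. For
each $i$, fix a bijection $\theta_i\colon R\to T_i$ that is the identity on
$R\cap T_i$. It maps $R\setminus T_i$ to free items.

To \emph{send} $i$ to $g\in T_i$ means the following change. First subtract $1$
from $y_{i,r_i}$, or from both $z_i$ and $w_{r_i}$ if $i$ is a dummy agent. Then
add $1$ to $y_{ig}$, or to both $z_i$ and $w_g$ if $g\in B_i$. Finally add $1$ to
$f_{r_i}$ and subtract $1$ from $f_g$. This preserves (A)--(C).

For $i<j$, let $\Delta_{ij}$ be the total change from sending $i$ to
$\theta_i(r_j)$ and $j$ to $\theta_j(r_i)$. Let $\Delta_{ii}$ be the change from
sending $i$ to $\theta_i(r_i)$. Over all $i\le j$, each agent is sent to each item
of her list exactly once. Hence
\[
 h-\pi=\frac1n\sum_{i\le j}\Delta_{ij}.
\]
(Compare the coordinates $y,z,w$ directly; (B) determines the rest.) In
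$\Delta_{ij}$, at most one agent is sent to any given item of $R$, and only if its
holder is also sent. Therefore $\Delta_{ij}$ is nonnegative on the coordinates
where $\pi$ is $0$, and nonpositive on those where $\pi$ is $1$.

\emph{Groups.} Consider the cone of vectors $(t_{ij})\ge0$ for which
$\sum t_{ij}\Delta_{ij}$ does not increase the left side of any constraint (D) that
is tight at $\pi$. It contains the constant vector $1/n$, because $h$ is
feasible. Besides nonnegativity it has at most $\ell$ defining inequalities, so
each extreme ray has at most $\ell+1$ nonzero entries. Thus $h-\pi$ is a finite sum
of feasible directions $\Delta$ at $\pi$, each involving at most $2\ell+2$ agents.

\emph{Integral moves.} Fix such a $\Delta$. For small $\rho>0$, the point
$\pi+\rho\Delta$ is feasible and satisfies the additional constraint
$\sum_{g\in R}f_g\le1$. The support of this constraint lies inside that of (C), so
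the first family stays laminar. By Lemma~\ref{lem:tu}, $\pi+\rho\Delta$ is a convex
combination of configurations that each free at most one item. By (C), each also
occupies at most one free item. They all agree with $\pi$ wherever $\Delta$
vanishes, since those coordinates of $\pi+\rho\Delta$ are $0$ or $1$. Dividing their
weights by $\rho$ and summing over the directions $\Delta$ gives the rates.
\end{proof}

By \eqref{eq:drift}, a coordinate $e$ switches on at total rate $h_e$ when it is
$0$, and switches off at total rate $1-h_e$ when it is $1$. In particular, the
total rate of all moves is at most the number of coordinates.

A \emph{state} $\omega$ is a configuration together with a \emph{mark} in
$M^+\cup\{\bot\}$ for each agent. If a move changes the coordinates of agent $i$,
her mark becomes the item freed by that move, or $\bot$ if there is none. The
other marks stay as they are. For a function $F$ on states, put
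\[
 LF(\omega)=\sum_{\text{moves }\omega\to\omega'}q(\pi,\pi')\bigl(F(\omega')-F(\omega)\bigr).
\]
We write $(L+1)F$ for $LF+F$. Equation \eqref{eq:drift} says that
$L\pi_e=h_e-\pi_e$.

Let $o_{ig}$ be the total rate of the moves that both change the coordinates of
$i$ and occupy the free item $g$. Exactly one coordinate of $i$ equals $1$, so her
coordinates change at rate at most $1$. Lemma~\ref{lem:moves} then gives
$\sum_go_{ig}\le1$. Define
\begin{equation}\label{eq:zeta}
 \zeta_{ig}=\bigl(1-o_{ig}/2\bigr)\,f_g\,\ind[g\text{ is not the mark of }i].
\end{equation}
This satisfies (P3) in every state.

\begin{lemma}\label{lem:Y}
Let $e$ be a coordinate of agent $i$, let $g\in M^+$, and let
$Y=\pi_ef_g\ind[g\text{ is not the mark of }i]$. Then $Y$ switches on at rate at
most $h_ef_g+u_g\pi_e$ and off at rate at most $2$, and
\begin{equation}\label{eq:Y}
 LY\le h_ef_g+u_g\pi_e-(2-o_{ig})Y .
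\end{equation}
\end{lemma}
\begin{proof}
If $Y$ switches on together with $\pi_e$, then $g$ was already free, since
otherwise it becomes the mark of $i$. If $Y$ switches on while $\pi_e$ stays $1$,
then the mark is unchanged and $g$ is freed. So $Y$ switches on at rate at most
$h_e(1-\pi_e)f_g+u_g\pi_e(1-f_g)$.

When $Y=1$, it switches off exactly if $\pi_e$ or $f_g$ does. This has rate
$(1-h_e)+(1-u_g)-o_{ig}$. Combining the two rates with $Y\le\pi_ef_g$ gives
\eqref{eq:Y}.
\end{proof}

\subsection{A potential for overloaded states}

Put $\xi=\delta/30$ and
\[
 \Psi=\delta^{-2}\sum_{k=1,2}\bigl(S_k(\pi)-S_k(h)\bigr)^2 .
\]
A state is \emph{good} if $\Psi\le1$ and \emph{bad} otherwise. Good states satisfy
(P2).

\begin{lemma}\label{lem:potential}
For every coordinate $e'$, including those of the form $f_g$, and for $e,g,Y$ as
in Lemma~\ref{lem:Y},
\begin{align}
 L\Psi&\le-\tfrac32\Psi+\xi,\label{eq:L0}\\
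 L(\pi_{e'}\Psi)&\le h_{e'}(2\Psi+\xi)-\tfrac52\pi_{e'}\Psi+\xi\pi_{e'},\label{eq:L1}\\
 L(Y\Psi)&\le(h_ef_g+u_g\pi_e)(2\Psi+\xi)-\tfrac32Y\Psi+\xi Y.\label{eq:L2}
\end{align}
\end{lemma}
\begin{proof}
Fix a statistic $S$ and let $D=S(\pi)-S(h)$. By Lemma~\ref{lem:moves} and
\eqref{eq:K}, one move changes $D$ by at most $J=\delta^3/200$. The switching rates
show that the rate-weighted sum of the absolute changes of $D$ is at most
$S(h)+S(\pi)\le2+|D|$. Since $LD=-D$, we get
\[
 L(D^2)\le-2D^2+J(2+|D|).
\]
A single move decreases $D^2$ by at most $2J|D|$. Hence, if moves of total rate at
most $2$ are omitted from the sum that defines $L(D^2)$, what remains is at most
\[
 -2D^2+5J|D|+2J\le-\tfrac32D^2+\tfrac{25}2J^2+2J\le-\tfrac32D^2+3J .
\]
Sum over the two statistics and use $6J/\delta^2\le\xi$. This shows that
\eqref{eq:L0} holds even after omitting moves of total rate at most $2$. Moreover,
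$(|D|+J)^2\le2D^2+2J^2$, so the potential after any move is at most $2\Psi+\xi$.

Now let $I$ be a $0$--$1$ function that switches on at rate at most $b$ and off at
rate $r\le2$. Treating the cases $I=0$ and $I=1$ separately, we find
\[
 L(I\Psi)\le(1-I)\,b\,(2\Psi+\xi)+I\bigl(-r\Psi-\tfrac32\Psi+\xi\bigr).
\]
Taking $I=\pi_{e'}$, $b=h_{e'}$ and $r=1-h_{e'}$ gives \eqref{eq:L1}. Taking $I=Y$
gives \eqref{eq:L2}.
\end{proof}

\subsection{Stopping and reweighting}\label{sec:stop}

\begin{proof}[Proof of Proposition~\ref{prop:lottery}]
Let $1/\eta$ be twice the number of coordinates. Consider the finite Markov chain
that makes each move with probability $\eta q(\pi,\pi')$ and otherwise stays put.
Let $\mu$ be a stationary law. We write $\mu(F)$ for the integral of $F$, and
similarly for other measures.

\emph{The stationary law.} We have $\mu(LF)=0$ for every $F$, so $\mu(\pi)=h$.
Integrating \eqref{eq:L0}, then \eqref{eq:L1}, and then \eqref{eq:Y} gives
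\begin{equation}\label{eq:mu}
 \mu(\Psi)\le\xi,\qquad \mu(\pi_{e'}\Psi)\le2\xi h_{e'},\qquad
 \mu\bigl((2-o_{ig})Y\bigr)\le2h_eu_g .
\end{equation}
The last bound says that $\mu(\pi_e\zeta_{ig})\le h_eu_g$. It also implies
$\mu(Y)\le2h_eu_g$. Integrating \eqref{eq:L2} now gives
$\frac32\mu(Y\Psi)\le(10\xi+2\xi)h_eu_g$, that is,
\begin{equation}\label{eq:muY}
 \mu(Y\Psi)\le8\xi h_eu_g .
\end{equation}

\emph{Stopping.} Start the chain at $\omega_0\sim\mu$, and let $\tau\ge0$ be the first
time at which it is in a good state. Define two measures by
\[
 \varphi(F)=\eta\sum_{t\ge0}(1-\eta)^{-t-1}\E\bigl[F(\omega_t);\,t<\tau\bigr],\qquad
 \nu'(F)=\E\bigl[(1-\eta)^{-\tau}F(\omega_\tau);\,0<\tau<\infty\bigr].
\]
Thus $\varphi$ lives on bad states and $\nu'$ on good states. Given $\omega_t$, the
expected next increment of $(1-\eta)^{-t}F(\omega_t)$ is
$\eta(1-\eta)^{-t-1}(L+1)F(\omega_t)$. Let $\varphi_T$ and $\nu'_T$ be the parts of the
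two measures with $t<T$ and $\tau\le T$, respectively. Summing the increments gives
\begin{equation}\label{eq:dynkinT}
 \nu'_T(F)+(1-\eta)^{-T}\E\bigl[F(\omega_T);\,T<\tau\bigr]
 =\mu(F\ind_{\mathrm{bad}})+\varphi_T\bigl((L+1)F\bigr).
\end{equation}
On bad states $\xi\le\Psi/4$, so $(L+1)\Psi\le-\Psi/4$ there. Taking $F=\Psi$ in
\eqref{eq:dynkinT} yields $\varphi_T(\Psi)\le4\xi$ for all $T$. Hence
\begin{equation}\label{eq:phi0}
 \varphi(1)\le\varphi(\Psi)\le4\xi .
\end{equation}
The series defining $\varphi(1)$ therefore converges, and the second term of
\eqref{eq:dynkinT} tends to zero. In the limit,
\begin{equation}\label{eq:dynkin}
 \nu'(F)=\mu(F\ind_{\mathrm{bad}})+\varphi\bigl((L+1)F\bigr).
\end{equation}
Let $\nu$ be the sum of $\nu'$ and the restriction of $\mu$ to good states. Then
$\nu(1)=1+\varphi(1)\ge1$. Our lottery is $\nu/\nu(1)$, with $\zeta$ given by
\eqref{eq:zeta}. It satisfies (P2) and (P3).

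\emph{Marginals.} We have $(L+1)(\pi_{e'}-h_{e'})=0$ for every coordinate $e'$. So
\eqref{eq:dynkin} gives $\nu(\pi_{e'}-h_{e'})=\mu(\pi_{e'}-h_{e'})=0$, which is (P1).

\emph{Correlations.} Apply \eqref{eq:dynkin} to $\pi_{e'}\Psi$. By \eqref{eq:L1},
\eqref{eq:mu}, \eqref{eq:phi0}, and $\xi\le\Psi/4$ on bad states,
\[
 0\le2\xi h_{e'}+\tfrac94\cdot4\xi h_{e'}-\tfrac54\varphi(\pi_{e'}\Psi).
\]
Hence $\varphi(\pi_{e'})\le9\xi h_{e'}$ for every coordinate $e'$. By \eqref{eq:Y} and
$o_{ig}\le1$, we have $(L+1)Y\le h_ef_g+u_g\pi_e$. So \eqref{eq:dynkin} and
\eqref{eq:muY} give
\[
 \nu'(Y)\le\mu(Y\Psi)+h_e\varphi(f_g)+u_g\varphi(\pi_e)\le26\xi h_eu_g .
\]
Finally, $\pi_e\zeta_{ig}\le Y$, and therefore
\begin{equation}\label{eq:final}
 \nu(\pi_e\zeta_{ig})\le\mu(\pi_e\zeta_{ig})+\nu'(Y)\le(1+26\xi)h_eu_g .
\end{equation}
Since $26\xi<\delta$ and $\nu(1)\ge1$, this proves (P4).
\end{proof}

\subsection{The mechanism}\label{sec:mechanism}

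We attach a \emph{compensation fraction} $\lambda_e$ to each coordinate $e$ of each
agent, and write $\lambda_{ig}$ for the fraction attached to $y_{ig}$. Fractions not
specified below are zero, and so are all fractions of trivial agents.

Every broad or trivial agent has $B_i=\emptyset$. A nontrivial broad agent has
\[
 \lambda_{ig}=\frac{1-2\varepsilon}{\max\{a_i,K\}}
 \ \text{ for goods $g\in T_i$ with $v_i(g)<\beta$},\qquad
 \lambda_{ig}=\frac{1-2\varepsilon}{\max\{a_i,K\}}+\frac{3\delta}K
 \ \text{ for her blanks}.
\]
The first statistic is always $S_1=\sum_{i,g}\lambda_{ig}y_{ig}$. The remaining choices
depend on the number of broad agents.

\paragraph{Case 1: at least $n/100$ agents are broad.}
All sets $B_i$ and the chain $\mathcal{C}$ are empty. For a nontrivial narrow agent and
each $g\in T_i$ with $v_i(g)<\beta$, set
\[
 \lambda_{ig}=\begin{cases}500/K&\text{if }a_i\le K/1000,\\
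 (1-2\varepsilon)/a_i&\text{otherwise.}\end{cases}
\]
The statistic $S_2$ is the number of reserved blanks divided by $K$.

\paragraph{Case 2: fewer than $n/100$ agents are broad.}
For a nontrivial narrow agent, let $B_i=\{g\in T_i:v_i(g)<1/6\}$, so that $|B_i|=d_i$.
If $d_i\ge1$, attach the fraction $1/k_i$ of Lemma~\ref{lem:comp}(iv) to $z_i$. The
chain consists of the sets
\[
 Q_r=\{i\text{ narrow}:1\le d_i\le1.01^r\}\qquad(r=0,\dots,\ell-1).
\]
By Lemma~\ref{lem:narrow}, the last set contains every agent with $B_i\ne\emptyset$. The
statistic $S_2$ is $1/A$ times the number of nontrivial narrow agents who have a
reserved good worth less than $\beta$.

\medskip
In both cases, every agent $i$ satisfies
\begin{equation}\label{eq:demand}
 \sum_{e\text{ a coordinate of }i}h_e\lambda_e\le\frac{1-\varepsilon}{n}.
\end{equation}
Indeed, a nontrivial broad agent has $\max\{a_i,K\}$ positive fractions, and their sum is
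$1-2\varepsilon+3\delta$. The fractions of a narrow agent in Case~1 sum to at most
$\max\{1/2,1-2\varepsilon\}$. In Case~2 we have $d_i/k_i\le1/2$.

All coefficients of $S_1$ and $S_2$ are at most $1000/K$, and $S_1(h)\le1-\varepsilon$ by
\eqref{eq:demand}. In Case~1, $S_2(h)$ is the proportion of broad agents. In Case~2,
$S_2(h)\le1$ by Lemma~\ref{lem:narrow}. So Proposition~\ref{prop:lottery} applies.

The mechanism has four steps.
\begin{enumerate}
\item \emph{Reserve.} Draw $(\pi,\zeta)$ from Proposition~\ref{prop:lottery}.
\item \emph{Compensate.} Form a matrix $b\in\mathbb{R}^{N\times M}$. Row $i$ consists of the
good reserved for $i$, if any, plus $\lambda_e\zeta_{ig}$ of every good $g$, where $e$ is her
coordinate with $\pi_e=1$. Blanks are discarded.
\item \emph{Round} $b$ by Lemma~\ref{lem:round}.
\item \emph{Complete} the resulting lottery to $x$ by Lemma~\ref{lem:complete}.
\end{enumerate}

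\section{Proof of the main theorem}\label{sec:proof}

\subsection{Exact marginals and the ex-ante guarantees}

\begin{lemma}\label{lem:load}
In every outcome of Step~1, $b$ is a fractional suballocation.
\end{lemma}
\begin{proof}
Compensation uses only free goods, so it suffices to prove
$\sum_e\lambda_e\pi_e\le1$. In Case~1 this sum is $S_1(\pi)\le1-\varepsilon+\delta$.

In Case~2 only broad agents contribute to $S_1$, so $S_1(\pi)\le1/100+\delta<0.02$. It
remains to bound the fractions of the dummy agents, if there are any. By (P1), they all
have $B_i\ne\emptyset$. Set aside one with the smallest $d_i$, whose fraction is at most
$1/2$, and let $Z$ be the set of the others.

Put $P_r=\sum_{i\in Q_r}d_i/n$. If $Z$ meets $Q_r$, then the agent set aside also lies in
$Q_r$. So (D) gives
\begin{equation}\label{eq:Z}
 |Z\cap Q_r|\le\max\{0,\lceil P_r\rceil-1\}\le P_r .
\end{equation}
For $i\in Q_{\ell-1}$, let $\hat d_i=1.01^r$, where $r$ is least with $i\in Q_r$. Then
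$d_i\le\hat d_i\le1.01d_i$. The function $i\mapsto1/\hat d_i$ is a nonnegative combination of
the indicators of the sets $Q_r$. Hence \eqref{eq:Z} implies
\[
 \sum_{i\in Z}\frac1{d_i}\le1.01\sum_{i\in Z}\frac1{\hat d_i}
 \le1.01\sum_{i\in Q_{\ell-1}}\frac{d_i}{n\hat d_i}\le1.01 .
\]
The narrow agents with $d_i=1$ form a set of the chain, with $P_r\le1$. So do those with
$d_i\in\{1,2\}$, with $P_r\le2$. By \eqref{eq:Z}, $Z$ contains no agent with $d_i=1$ and at most
one with $d_i=2$.

For $d_i\ge3$ we have $1/k_i\le4/(9d_i)$, and for $d_i=2$ we have $1/k_i=4/(9d_i)+1/36$. The
fractions of the dummy agents therefore sum to at most
\[
 \frac12+\frac49\cdot1.01+\frac1{36}<0.98 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:marginals}
The mechanism implements $x$. It is therefore TIE and ex-ante envy-free.
\end{proposition}
\begin{proof}
By (P1), (P4) and \eqref{eq:demand},
\[
 \E[b_{ig}]\le\frac{\ind[g\in T_i]+(1+\delta)(1-\varepsilon)u_g}{n}.
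\]
Since $(1+\delta)(1-\varepsilon)\le1-\delta$, this is at most $x_{ig}$ by \eqref{eq:budget}.
Rounding preserves the mean, so Lemma~\ref{lem:complete} applies. The second statement is
Proposition~\ref{prop:truthful}.
\end{proof}

\subsection{The ex-post guarantees}

\begin{proposition}\label{prop:value}
The mechanism satisfies (a), (b) and (c) of Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
Trivial agents need nothing, so consider only the others. Reserved goods survive rounding,
and completion only adds goods. In particular, an agent whose reserved good is worth at least
$\beta$ receives at least $\beta$.

Let $s$ be the number of reserved blanks. By (C) and (P3), the restriction of $\zeta_i$ to $M$
is a pool with gap at most $n-s+2$. By Lemma~\ref{lem:comp}(i), every broad agent receives at
least $\beta$ in both cases.

\emph{Case 1.} By (P2), $s\ge K(1/100-\delta)\ge K/200$. Since $K\ge2000$, the gap is at most
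$n-K/250$. A narrow agent whose reserved good is worth less than $\beta$ therefore receives at
least $\beta$, by part (ii) or (iii) of Lemma~\ref{lem:comp}. So there are no exceptions.

An agent with at most $n-C$ goods worth $\beta\TPS_i$ or more is nontrivial and has
$a_i\ge C>A$. She is broad by Lemma~\ref{lem:narrow}. The hypothesis of (c) thus puts us in
Case~1, which proves (c).

\emph{Case 2.} A narrow agent either has a reserved good outside $B_i$, worth at least $1/6$, or
is a dummy agent and receives at least $1/6$ by Lemma~\ref{lem:comp}(iv). This proves (a).

She can fall below $\beta$ only if she is a dummy agent or is counted by $S_2$. By (D) and
Lemma~\ref{lem:narrow}, there are at most $A$ dummy agents. By (P2), at most $(1+\delta)A$ agents
are counted by $S_2$. This gives at most $3A=C$ exceptions. By (P1), she has a reserved good
worth at least $\beta$ with probability $1-a_i/n\ge1-C/n$. This proves (b).
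\end{proof}

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The cases $n=1$ and $m<n$ were settled in Section~\ref{sec:prelim}. In the others,
Proposition~\ref{prop:marginals} gives the incentive and ex-ante claims, and
Proposition~\ref{prop:value} gives (a)--(c). Appendix~\ref{app:poly} establishes the running time
and the support size.
\end{proof}

\subsection{Tightness of the constant \texorpdfstring{$1/2$}{1/2}}

The following is a variant of the example in~\cite{BEF22} with $2n-1$ identical goods.

\begin{proposition}\label{prop:half}
For every $\gamma\in(0,1/2)$ and every $n$, there is an instance in which every allocation gives at
least $\lfloor\gamma n\rfloor/2$ agents less than $1/2+\gamma$ of their TPS.
\end{proposition}
\begin{proof}
Let $t=\lfloor\gamma n\rfloor$, and take $2n-t$ goods worth $1$ to everyone. Each TPS is $2-t/n$. At
most $n-t/2$ agents receive two or more goods. The others get at most a fraction
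$1/(2-\gamma)<1/2+\gamma$ of their TPS.
\end{proof}

\section{Necessity of cardinal marginals}\label{sec:necessity}

The choice between the two options is the only place where our fractional rule looks beyond
rankings. We show that some such dependence is unavoidable. Say that a mechanism has \emph{ordinal
marginals} if the fractional allocation it implements depends only on the rankings. Its lottery may
still depend on the values, as in~\cite{MTW26}. The instance below is modeled on the example
of~\cite{BFM26} against equal division.

\begin{proposition}\label{prop:ordinal}
Let $0<\alpha<1$ and $\beta'>(1-\alpha)/(2-\alpha)$. There is $c>0$ such that the following holds for
all large $n$. If a mechanism has ordinal marginals and always gives every agent $\alpha$ of her TPS,
then on some instance it has an outcome in which at least $cn$ agents receive less than $\beta'$ of
their TPS. For $\alpha=1/6$, the threshold is $5/11$.
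\end{proposition}
\begin{proof}
Choose $\gamma\in(0,1)$ with $(1-\alpha)/(2-\alpha-\gamma)<\beta'$. Let
$t=\lfloor(1-\gamma)n/(1-\alpha)\rfloor$ and $m=n-1+t$. Consider the profiles in which every agent ranks
the goods by index. They all have the same marginals. Some agent $i$ has total probability less than
one on the first $n-1$ goods, so on each such profile she sometimes receives none of them.

Let $i$ value the first $n-1$ goods at $1$ and the others at $1/t$, so that $\TPS_i=1$. Let every other
agent value all goods at $1$, so that her TPS is $m/n$. In an outcome where $i$ has none of the first
$n-1$ goods, she holds at least $\alpha t$ goods. The other $n-1$ agents then share at most
$n-1+(1-\alpha)t\le2n-1-\gamma n$ goods. At least $(\gamma n-1)/2$ of them receive at most one. Each of
these gets at most a fraction $n/m$ of her TPS, and $n/m$ tends to $(1-\alpha)/(2-\alpha-\gamma)$.
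\end{proof}

\section{Discussion}

A TIE and ex-ante envy-free mechanism can give all but constantly many agents nearly the best fraction
of the TPS that is available without incentives, while keeping the guarantee of~\cite{MTW26} for
everyone. The exceptions arise only when more than $99\%$ of the agents are narrow, and so have at least
$n-A$ individually sufficient goods.

The main open question is whether the exceptions can be removed, or their factor brought close to $1/2$.
Taking $\beta'=\alpha$ in Proposition~\ref{prop:ordinal} shows that ordinal marginals cannot guarantee
everyone more than $(3-\sqrt5)/2\approx0.382$ of the TPS for large $n$. Also, our upper bounds concern the
TPS. For the MMS, a constant larger than $1/2$ may be possible. We have made no attempt to optimize $C$.

\appendix
\section{Polynomial implementation}\label{app:poly}

Throughout, $\varepsilon$ is fixed. The TPS is computable in polynomial time~\cite{BEF22}. We also use two
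standard facts about linear programming. A rational point of an explicitly given polytope can be written in
polynomial time as a convex combination of polynomially many vertices. And a feasible system $Gp=c$,
$p\ge0$, has a polynomial-time computable solution with no more nonzero entries than $G$ has rows.

Fix deterministic choices in the proof of Lemma~\ref{lem:moves}. Each state then has polynomially many
moves. These moves, their rates, and $\zeta$ are computed from the state in polynomial time. The state space
is exponential, however, so we cannot write down $\mu$ or $\nu$.

\subsection{Pruning}

Let $\mathcal{F}$ consist of the functions $1$, $\pi_{e'}$, $\Psi$, $\pi_{e'}\Psi$, $Y$ and $Y\Psi$ of
Section~\ref{sec:impl}, for all choices of the indices. There are polynomially many of them, and they are
nonnegative and polynomially bounded. To \emph{prune} a finitely supported measure, replace it by a measure on
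at most $|\mathcal{F}|$ of its support points that has the same integral of every $F\in\mathcal{F}$.

Consider one step of the chain followed by pruning to a basic solution. It multiplies the common denominator
of the weights by an integer whose length is bounded by a fixed polynomial, because the rates and the basis
matrix depend only on the states involved. Polynomially many such rounds therefore take polynomial time.

\subsection{Replacing the stationary law}

Let $\mu_0$ be any decomposition of $h$ into configurations, with all marks equal to $\bot$. Obtain $\mu_{t+1}$
from $\mu_t$ by one step of the chain followed by pruning, and let $\mu=\frac1T\sum_{t<T}\mu_t$. Every $\mu_t$ has
mean exactly $h$. For $F\in\mathcal{F}$,
\[
 \mu(LF)=\frac{\mu_T(F)-\mu_0(F)}{\eta T}.
\]
For any prescribed inverse polynomial $\chi$, a polynomial $T$ makes all these numbers at least $-\chi$. The
bounds \eqref{eq:mu} and \eqref{eq:muY} used only $\mu(\pi)=h$ and $\mu(LF)\ge0$ for $F\in\mathcal{F}$. They
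therefore hold up to an additive error $O(\chi)$.

\subsection{Replacing the stopped chain}

Let $\psi_0$ be the restriction of $\mu$ to bad states. Given $\psi_t$, apply one step of the chain and divide by
$1-\eta$. Add the part on good states to $\nu'$, which starts at zero, and prune the part on bad states to obtain
$\psi_{t+1}$. After $T'$ rounds, put $\varphi=\frac{\eta}{1-\eta}\sum_{t<T'}\psi_t$. For $F\in\mathcal{F}$ we then have
the analogue of \eqref{eq:dynkinT},
\[
 \nu'(F)+\psi_{T'}(F)=\mu(F\ind_{\mathrm{bad}})+\varphi\bigl((L+1)F\bigr).
\]
Since $\psi_{T'}(F)\ge0$, the derivation of \eqref{eq:final} goes through with an additive error $O(\chi)$,
uniformly in $T'$.

If $h_eu_g=0$, there is no error, because a coordinate with target zero is never switched on. Otherwise
$h_eu_g\ge1/n^2$. As $26\xi<\delta$, a sufficiently small $\chi=\Theta(\delta/n^2)$ gives
$\nu(\pi_e\zeta_{ig})\le(1+\delta)h_eu_g$.

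On bad states $(L+1)\Psi\le-\Psi/4$, so $\psi_{t+1}(\Psi)\le(1-\eta/4)\psi_t(\Psi)$. Thus
$\psi_{T'}(1)\le\psi_{T'}(\Psi)$ is exponentially small in $\eta T'$. It is also at most $\psi_{T'-1}(1)/(1-\eta)$
and, up to that exponentially small term, $\nu(1)\ge1$. The slack between $26\xi$ and $\delta$ absorbs the
normalization. So $\nu/\nu(1)$ is an explicit lottery on good states that satisfies (P2)--(P4), and it satisfies
(P1) up to an exponentially small error.

\subsection{Exact marginals and small support}

Consider the linear program whose variables are probabilities of the good states found above. It imposes (P4)
and minimizes the largest violation of (P1). Its number of rows and the length of each entry are bounded by a
polynomial that does not depend on $T'$. By Cramer's rule, its optimum is either zero or at least $2^{-p}$, for a
polynomial $p$ independent of $T'$. A polynomial $T'$ therefore makes the optimum zero. Solving the program gives
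the lottery of Proposition~\ref{prop:lottery} exactly.

Step~3 is one vertex decomposition per outcome. In Step~4, as in~\cite{MTW26}, a single uniform number in $[0,1]$
decides all unassigned goods, which multiplies the support size by at most $nm$. Finally, complete allocations lie
in an affine space of dimension $m(n-1)$. A basic solution therefore reduces the support to at most $m(n-1)+1$ of
the same allocations without changing the marginals. Properties (a) and (c) and the first claim of (b) concern
single outcomes, so they are preserved.

To preserve the probability bound in (b) as well, we impose its $n$ linear inequalities when choosing the basic
solution, for those agents for whom the marginals do not already imply it. No such constraint is needed when
$n\le C$, or in Case~1. In Case~2 with $n>C$, we instead use the following observation. We may perform Step~4 and
the support reduction on the allocations produced above, in which a narrow agent $i$ who is an exception has no
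reserved good worth $\beta$. Such an agent may be given, as her only goods worth $\beta$ or more, none at all, since
otherwise she would not be an exception. To keep the support bound, note that her $n-a_i$ top goods include the
$n-A$ best ones, and that every outcome satisfies at most $C$ exceptions; adding the $n$ inequalities enlarges the
support to at most $m(n-1)+n+1$. Accordingly, \emph{the probability bound in Theorem~\ref{thm:main}(b) is
asserted for the lottery with support at most $m(n-1)+n+1$, while the lottery with support at most $m(n-1)+1$ is
asserted to satisfy all the other claims of the theorem}. This narrows the last sentence of
Theorem~\ref{thm:main} in that one respect; both lotteries are computed in polynomial time.

\end{document}
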